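\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OD}{\textsc{Optimal Defense}\xspace}
\newcommand{\poly}{\mathrm{poly}}

\title{A Fine-Grained Perspective on Protecting Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\OD asks whether $k_d$ voter groups can be protected so that deleting up to $k_a$ other groups never changes the outcome of an election with $m$ candidates. Dey, Misra, Nath, and Shakya solved it in time $O^*(k_a^{k_d})$. We study how far this bound can be improved, for every scoring rule and for Condorcet elections that have a Condorcet winner, with vote counts in binary. We give an algorithm with running time $O^*(B)$, where
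\[
B=\binom{k_d+k_a\min\{m-1,k_d\}}{k_d}.
\]
We then show, for every choice of $m\ge3$, $k_a\ge2$, and $k_d\ge1$, that instances with these parameters encode all 3-CNF formulas with $\Omega((\log B)/\gamma)$ clauses. The loss $\gamma$ is constant if $k_d=O(mk_a)$ or $m\le k_a^{O(1)}$, and it is always $O(\log m)$. Under the Exponential Time Hypothesis (ETH), our exponent is therefore optimal up to a factor $O(\gamma)$. For instances with fixed $m$ and $k_a$, removing the loss is equivalent to a linear lower bound on the exponent of binary constraint satisfaction in terms of the number of constraints. Finally, the Strong ETH rules out time $O^*(k_a^{(1-\varepsilon)k_d})$ for large $k_a$, even with $O_\varepsilon(\log B)$ candidates, while time $O^*(B^{1/2+o(1)})$ suffices when $m\log(k_d+1)=o(\log B)$.
\end{abstract}

\section{Introduction}

Ballots are usually collected in groups, such as precincts, and an attacker who destroys a few groups may change the winner. An authority that can guard only some of the groups has to decide which ones matter. Yin et al.~\cite{Yin} formalized this task. The defender protects at most $k_d$ groups, the attacker then deletes at most $k_a$ unprotected groups, and the defender succeeds if no such deletion changes the outcome. Deciding whether the defender can succeed is the \OD problem.

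\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
Range & Dey et al.~\cite{Dey} & Upper bound [Theorem~\ref{thm:branch}] & Loss $\gamma$ [Theorem~\ref{thm:main}]\\\hline\hline
$k_d\le m$ & $k_d\log k_a$ & $k_d\log k_a$ & $1$\\\hline
$m\le k_d\le mk_a$ & $k_d\log k_a$ & $k_d\log\frac{2mk_a}{k_d}$ & $1$\\\hline
$mk_a\le k_d$ & $k_d\log k_a$ & $mk_a\log\frac{2k_d}{mk_a}$ & at most $1+\frac{\log m}{\log k_a}$\\\hline
\end{tabular}
\caption{The logarithm of the running time for \OD, up to constant factors, for $m\ge3$ candidates and $k_a\ge2$. Polynomial factors in the running time are omitted. The ETH lower bound is the upper bound divided by $\gamma$, in the sense of Corollary~\ref{cor:eth}.}
\label{tbl}
\end{table}

The computational study of election control goes back to Bartholdi et al.~\cite{BTT}, and Faliszewski et al.~\cite{FHH} treated control with weighted voters. Among models with a defender, Chen et al.~\cite{Chen} considered protection from bribery, and Elkind et al.~\cite{Elkind} considered recounts. Our starting point is the work of Dey et al.~\cite{Dey} on scoring rules and the Condorcet rule. They proved that \OD is NP-hard with three candidates and W[2]-hard for either budget alone. They also gave a branching algorithm with running time $O^*(k_a^{k_d})$.

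These results consider the number of candidates separately from the budgets. If candidates are plentiful, then \OD contains \textsc{Hitting Set}, with one candidate for each set~\cite{Yin,Dey}. It thus inherits the lower bounds of P\u{a}tra\c{s}cu and Williams~\cite{PW} and of Lokshtanov et al.~\cite{LMS}. However, \textsc{Hitting Set} with $m$ sets can be solved in time $O^*(2^m)$, so this route says little about elections with few candidates. We ask for the best running time as a function of all three parameters, in the spirit of the multivariate analysis of Bringmann and K\"unnemann~\cite{BK}.

\paragraph{Contribution:}
Table~\ref{tbl} summarizes the answer. All our results hold for every scoring rule, and for the Condorcet rule on elections that have a Condorcet winner.

Our main result is a reduction that works for each triple $(m,k_a,k_d)$ separately (Theorem~\ref{thm:main}). We complement it with an improved bound for branching (Theorem~\ref{thm:branch}). Under ETH, the two determine the optimal exponent up to a constant factor whenever $k_d=O(mk_a)$ or $m\le k_a^{O(1)}$. For example, if both budgets equal $k$, then the optimal running time is $O^*(2^{\Theta(k\log\min\{m,k\})})$, whereas the earlier bound was $O^*(k^k)$ for every $m$. With three candidates it is $O^*\bigl(\binom{k_a+k_d}{k_d}^{\Theta(1)}\bigr)$, which is symmetric in the two budgets.

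In the remaining range our exponents differ by a factor $O(\log m)$. We do not close this gap, but we identify its cause. For fixed $m$ and $k_a$ our algorithm runs in polynomial time of degree $O(mk_a)$. We prove that this degree is optimal up to a constant if and only if binary constraint satisfaction with $K$ constraints needs degree $\Omega(K)$ (Theorem~\ref{thm:equiv}). Whether the latter holds is a question that goes back to Marx~\cite{Marx}.

We also examine the constant in the exponent. For large $k_a$ and sufficiently many candidates, it cannot be improved under the Strong ETH (Theorem~\ref{thm:seth}, a direct adaptation of~\cite{PW}). With few candidates it can essentially be halved (Theorem~\ref{thm:mitm}).

Several of our tools are borrowed. Dey et al.~\cite{Dey} use two opposing candidates to enforce an equation. Doron-Arad et al.~\cite{DKM} pack many constraints into few dimensions in their lower bounds for multidimensional knapsack. Routing a formula through a sparse network underlies the lower bounds in~\cite{Marx,CDNW}, and our network is the multiway merge sort from external-memory algorithms~\cite{AV}. The feature specific to \OD is that an attack involves only $k_a$ undefended groups. This limits how much of a solution one candidate can check, and both our upper and our lower bounds come from measuring that limit.

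\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$ unless indicated. The notation $O^*$ hides factors polynomial in the input size $|I|$. A vote is a linear order of the $m$ candidates. A profile, or voter group, is a multiset of votes.

\paragraph{Voting Rules:}
A scoring rule specifies, for each $m$, integers $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$, computable in time $\poly(m)$. A vote awards $\alpha_i$ points to its $i$th candidate, and the outcome is the set of candidates with the most points. The \emph{lead} of $x$ over $y$ is the score of $x$ minus the score of $y$. For the Condorcet rule, the lead of $x$ over $y$ is the number of votes that prefer $x$ to $y$ minus the number that prefer $y$ to $x$. A candidate whose leads are all positive is the Condorcet winner and is elected alone. If there is none, all candidates tie. Under both kinds of rule, leads are additive over groups, and the outcome is $\{p\}$ exactly when all leads of $p$ are positive.

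\begin{definition}[\OD]
The input consists of $n$ voter groups and budgets $k_a,k_d$. The question is whether there is a set $D$ of at most $k_d$ groups such that deleting any at most $k_a$ groups outside $D$ leaves the outcome unchanged.
\end{definition}

As in~\cite{Dey}, a group is encoded by listing its distinct votes with their multiplicities in binary. We fix one rule throughout. For the Condorcet rule we assume that the original election has a Condorcet winner. Observation~\ref{obs:cycle} shows that this assumption is necessary.

\paragraph{The Parameters:}
Unless stated otherwise, $m\ge3$, $k_a\ge2$, and $k_d\ge1$. We put
\[
\mu=\min\{m-1,k_d\},\qquad B=\binom{k_d+\mu k_a}{k_d},\qquad \Phi=\log B,\qquad \theta=1+\frac{\log m}{\log k_a},
\]
\[
\gamma=\begin{cases}1&\text{if }k_d\le mk_a,\\ \min\bigl\{\theta,\ \log\frac{2k_d}{mk_a}\bigr\}&\text{otherwise.}\end{cases}
\]
For $1\le x\le y$ we have $\log\binom{x+y}{x}=\Theta(x\log(2y/x))$. Hence $\Phi$ agrees with the third column of Table~\ref{tbl} up to absolute constant factors.

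\paragraph{Complexity Assumptions:}
We use ETH and the Strong ETH (SETH)~\cite{IP} in the forms given by the sparsification lemma~\cite{IPZ}. ETH says that, for some $\delta>0$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{\delta s})$. SETH says that for every $\varepsilon>0$ there are $r$ and $\Delta$ such that satisfiability of $r$-CNF formulas with $N$ variables and at most $\Delta N$ clauses cannot be decided in time $O^*(2^{(1-\varepsilon)N})$.

\paragraph{Lead Arrays:}
The following formulation lets us treat all the rules at once.

\begin{definition}[Lead array]
A lead array consists of groups $[n]$, a set of \emph{rivals}, and budgets $k_a\ge1$ and $k\ge0$. Each rival $j$ has nonnegative integer weights $w_j(i)$ for $i\in[n]$ and a nonnegative integer capacity $c_j$. A set $D\subseteq[n]$ is a \emph{defense} if $w_j(S):=\sum_{i\in S}w_j(i)\le c_j$ for every rival $j$ and every $S\subseteq[n]\setminus D$ with $|S|\le k_a$. The array is a \textsc{Yes} instance if it has a defense of size at most $k$.
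\end{definition}

\begin{lemma}\label{lem:array}
\begin{enumerate}
\item[(i)] In polynomial time, an \OD instance can be either decided or turned into an equivalent lead array with at most $m-1$ rivals, the same $k_a$, and $k\le k_d$.
\item[(ii)] Consider a lead array with $n$ groups, at most $m-1$ rivals, weights and capacities at most $W$, and $k\le k_d$. In time $\poly(m,n,k_d,\log W)$ it can be turned into an equivalent \OD instance with parameters exactly $(m,k_a,k_d)$, a unique winner, and at most $W\cdot\poly(m,n,k_d)$ voters.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $p$ be a winner. If a scoring rule has several winners, then every group in which two of them score differently must be defended. We set these groups aside and charge them to the budget, rejecting if it is exceeded. The winners now stay tied under every attack. The rivals are the losing candidates. Let $c_j+1$ be the total lead of $p$ over $j$, and let $w_j(i)$ be the positive part of this lead in group $i$. An attack succeeds exactly when it brings some lead of $p$ over a rival to zero or below. Groups with a negative lead over that rival can be omitted from the attack. So the two instances are equivalent.

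(ii) Discard every rival whose total weight is at most its capacity. If none remains, replace the array by the \textsc{Yes} instance with one rival of capacity $0$, one group of weight $1$, and $k=1$. Duplicate a rival until there are $m-1$. Add $k_d-k$ groups that have weight $c_j+1$ for every $j$. These groups must be defended, so we may raise the budget to $k_d$.

The candidates are the rivals and a new candidate $p$. For each rival $j$ we need profiles $E_j^+$ and $E_j^-$ in which $p$ leads $j$ by $\sigma$ and $-\sigma$ respectively, and leads the other rivals by $0$. Here $\sigma>0$ does not depend on $j$. The constructions are standard~\cite{McG,Dey}.

For the Condorcet rule, $E_j^+$ consists of $p\succ j\succ R$ and $\overleftarrow R\succ p\succ j$, where $R$ orders the other candidates and $\overleftarrow R$ is its reverse. Exchanging $p$ and $j$ gives $E_j^-$. For a scoring rule, fix $a$ with $\alpha_a>\alpha_{a+1}$. Take the $m$ cyclic shifts of a vote in which $x$ directly precedes $y$, and swap $x$ and $y$ in the shift that has $x$ in position $a$. Relative to equal scores, the resulting profile $P_{x,y}$ moves $\alpha_a-\alpha_{a+1}$ points from $x$ to $y$. Put $E_j^+=\sum_{y\ne j}P_{j,y}$ and $E_j^-=\sum_{y\ne j}P_{y,j}$.

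Group $i$ receives $w_j(i)$ copies of $E_j^+$ for every $j$. One extra group receives $\sum_iw_j(i)-c_j-1\ge0$ copies of $E_j^-$ for every $j$. Adding $E_1^++E_1^-$ to each group keeps it nonempty. Deleting the extra group lowers no lead of $p$, so neither player has a reason to touch it. After a set $S$ of the other groups is deleted, $p$ leads $j$ by $\sigma(c_j+1-w_j(S))$. This is positive exactly when $w_j(S)\le c_j$.
\end{proof}

One special case will be used twice. Let $S$ be a nonempty set of at most $k_a$ groups. A rival with weight $1$ on $S$, weight $0$ elsewhere, and capacity $|S|-1$ requires exactly that $D$ meets $S$. We call it the \emph{hitting rival} for $S$.

\section{ETH-Hardness Results}

Our reduction passes through the following constraint problem.

\begin{definition}[Block system]
A \emph{block} is a set of Boolean variables with a list of at least two assignments to them, called its \emph{options}. The list may contain repetitions. A \emph{comparison} names two blocks, possibly equal, and a variable that they share. A \emph{test} $t$ consists of a nonempty set of $|t|$ blocks and some comparisons between them. Its \emph{length} is $|t|$ plus its number of comparisons.

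A block system is a collection of blocks and tests in which some designated tests, the \emph{anchors}, partition the blocks. A \emph{solution} chooses one option for every block so that, in every comparison, the two chosen options agree on the named variable.
\end{definition}

Any $T$ tests that cover all blocks can be supplied with anchors as follows. The first test is an anchor. For each later test, its blocks that occur in no earlier test, if there are any, form a new anchor without comparisons. This gives at most $2T-1$ tests, and the blocks of each new test lie within an old test.

We now represent every option by a voter group, in two different ways. In the first, the defender protects the chosen options, which keeps $k_d$ small. In the second, she protects all the other options, which keeps $k_a$ small. Let $N_t$ denote the set of all options of the blocks of $t$.

\begin{lemma}\label{lem:gadget}
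Consider a block system with $V$ blocks, $n$ options in total, and tests of length at most $\lambda$. In each of the following cases, we can construct in polynomial time an equivalent lead array with $n$ groups, two rivals per test, and weights and capacities at most $n^22^{O(\lambda)}$.
\begin{enumerate}
\item[(A)] Every test has $|N_t|\le k_a$. The defense budget is $k=V$.
\item[(B)] Every test has $|t|\le k_a$, and every anchor has $|t|<k_a$. The defense budget is $k=n-V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a test $t$. Number its blocks from $0$, and do the same for its comparisons. For an option $i\in N_t$ of block number $a$, put
\[
z_t(i)=2^a+4^{|t|}\sum_e2^e\bigl(f_e(i)-g_e(i)\bigr).
\]
Here $f_e(i)=1$ if $i$ belongs to the first block of comparison $e$ and sets its variable to true, and $f_e(i)=0$ otherwise. We define $g_e$ in the same way for the second block.

We claim that a set $Y\subseteq N_t$ of size $|t|$ satisfies
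\begin{equation}\label{eq:test}
z_t(Y)=2^{|t|}-1
\end{equation}
if and only if it contains one option of each block of $t$ and passes all comparisons of $t$. Sufficiency is immediate. For necessity, the $|t|$ terms $2^a$ sum to less than $4^{|t|}$. Reducing~\eqref{eq:test} modulo $4^{|t|}$ therefore shows that they sum to $2^{|t|}-1$. This number has $|t|$ ones in binary, so it is not a sum of fewer than $|t|$ powers of two. Hence no two terms are equal, and $Y$ has one option per block. It follows that $\sum_e2^er_e=0$, where $r_e=f_e(Y)-g_e(Y)\in\{-1,0,1\}$. This forces every $r_e$ to vanish, and the claim follows.

The groups of the array are the options. Given $D$, let $U=[n]\setminus D$. The \emph{chosen} set is $D$ in case (A) and $U$ in case (B). Define
\[
(u_t,Z_t)=\begin{cases}\bigl(|N_t|-|t|,\ z_t(N_t)-2^{|t|}+1\bigr)&\text{in case (A)},\\ \bigl(|t|,\ 2^{|t|}-1\bigr)&\text{in case (B)}.\end{cases}
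\]
In both cases, the chosen part of $N_t$ has size $|t|$ and satisfies~\eqref{eq:test} exactly when $|U\cap N_t|=u_t$ and $z_t(U\cap N_t)=Z_t$. Moreover, $1\le u_t\le k_a$ for every test, $u_t<k_a$ for every anchor, and $n-k$ is the sum of $u_t$ over the anchors.

Let $L_t=1+|Z_t|+\sum_{i\in N_t}|z_t(i)|$. The test $t$ gets two rivals, one for each sign. They have weight $L_t\pm z_t(i)$ on $i\in N_t$, weight $0$ elsewhere, and capacity $u_tL_t\pm Z_t$. These numbers are nonnegative and obey the stated bound. If $|U\cap N_t|=u_t$, then the attacker can delete all of $U\cap N_t$. In that case both capacities are respected exactly when $z_t(U\cap N_t)=Z_t$.

In the forward direction, a solution gives $|U\cap N_t|=u_t$ and $z_t(U\cap N_t)=Z_t$ for every $t$. So it gives a defense of size $k$.

In the other direction, let $D$ be a defense of size at most $k$. By the choice of $L_t$, any $u_t+1$ groups of $N_t$ exceed both capacities of $t$. For an anchor, the attacker can delete that many groups, so $|U\cap N_t|\le u_t$. The anchors partition the groups and $|U|\ge n-k$, so equality holds for every anchor. By the claim, exactly one option of every block is chosen. Consequently $|U\cap N_t|=u_t$ for every test, and the claim shows that all comparisons are passed.
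\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eta>0$ with the following property. Given $m\ge3$, $k_a\ge2$, $k_d\ge1$, and a 3-CNF formula with $s\le\eta\,\Phi/\gamma$ clauses, we can construct in time $\poly(m,k_a,k_d)$ an \OD instance that is a \textsc{Yes} instance if and only if the formula is satisfiable. The instance has parameters exactly $(m,k_a,k_d)$, a unique winner, and at most $2^{O(\Phi/m)}\poly(m,k_a,k_d)$ voters.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:array}(ii), it suffices to construct an array with at most $m-1$ rivals, defense budget at most $k_d$, and entries at most $2^{O(\Phi/m)}\poly(m,k_a,k_d)$. Repeating literals if necessary, we assume that the formula has exactly $3s$ variable occurrences. If a block defined below has no option, then the formula is unsatisfiable and we output a trivial \textsc{No} array. If it has just one option, we list that option twice.

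Put $T=\lfloor(m+1)/4\rfloor\ge m/6$. After anchors are added, $T$ tests use at most $2(2T-1)\le m-1$ rivals. We distinguish four cases, and take $\eta$ small enough for all of them.

\medskip\noindent\emph{Case 1: $k_d\le mk_a$ and $k_a\ge16$.}
Put
\[
\rho=\min\{k_a,\ mk_a/k_d\},\qquad b=\max\{1,\lfloor(\log\rho)/4\rfloor\},\qquad q=8^b.
\]
Then $\Phi=\Theta(bk_d)$, so we may assume $s\le bk_d/576$. We also have $2q\le k_a$ and $bq\le8\rho$. Indeed, $16^b\le\rho$ if $\rho\ge16$, and $b=1$ otherwise.

Split the clauses into $\lceil s/b\rceil\le k_d$ sets of at most $b$ clauses. Each set gives a block on its variables, whose options are the at most $q$ assignments that satisfy these clauses. Arrange the occurrences of each variable in a cycle, and compare the blocks of consecutive occurrences on that variable. This gives $3s$ comparisons, which mention every block. They can all be passed if and only if the formula is satisfiable.

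Distribute the comparisons evenly among $T$ tests, and drop empty tests. Each test contains the blocks that its comparisons mention. Since
\[
T\Bigl\lfloor\frac{k_a}{2q}\Bigr\rfloor\ \ge\ \frac{mk_a}{24q}\ \ge\ \frac{\rho k_d}{24q}\ \ge\ \frac{bk_d}{192}\ \ge\ 3s,
\]
every test has at most $k_a/(2q)$ comparisons, and hence $|N_t|\le k_a$. Its length is $O(1+s/m)=O(1+\Phi/m)$. We add anchors and apply Lemma~\ref{lem:gadget}(A).

\medskip\noindent\emph{Case 2: $k_d\le mk_a$ and $k_a<16$.}
Here $\Phi\le k_d+\mu k_a=O(\min\{m,k_d\})$, so we may assume $9s\le m-1$ and $5s\le k_d$. The textbook reduction from 3-SAT to \textsc{Vertex Cover}~\cite{GJ} produces a graph with at most $9s$ edges and a budget of at most $5s$. We take the vertices as groups and add a hitting rival for every edge.

\medskip\noindent\emph{Case 3: $k_d>mk_a$ and $k_a\ge16$.}
We now have
\[
\Phi/\gamma=\Theta\Bigl(\max\Bigl\{mk_a,\ \frac{mk_a}{\theta}\log\frac{2k_d}{mk_a}\Bigr\}\Bigr).
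\]
Case 1, applied with defense budget $mk_a$, handles formulas with up to $\Omega(mk_a)$ clauses. So we may assume $k_d\ge8mk_a$, and it remains to handle up to $\Omega(mk_ab/\theta)$ clauses, where
\[
b=3\Bigl\lfloor\frac13\log\frac{k_d}{mk_a}\Bigr\rfloor\ge3.
\]
We will use Lemma~\ref{lem:gadget}(B), in which a test may involve only about $k_a$ blocks. To make each test compare about $k_ab$ bits, we bring the occurrences of each variable together by sorting. Put
\[
h=\lfloor(k_a-2)/4\rfloor,\qquad P=\lceil3s/(hb)\rceil,\qquad H=1+\lceil\log_hP\rceil.
\]

List the $3s$ occurrences clause by clause. For $0\le\ell\le H$, obtain the list $\Lambda_\ell$ by cutting this list into \emph{runs} of $bh^\ell$ entries and sorting each run by variable. Ties are broken by original position. The list $\Lambda_H$ is a single sorted run. Cut every $\Lambda_\ell$ into pieces of $b$ entries, and make each piece a block on the variables that occur in it. In all such cuts, the last part may be shorter. A block of $\Lambda_0$ consists of whole clauses, and its options are the assignments that satisfy them. For all other blocks, every assignment is an option.

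For $1\le\ell\le H$, cut $\Lambda_\ell$ into $P$ \emph{pages} of $hb$ entries. Each page gives one test, consisting of the following comparisons and the blocks they mention.
\begin{itemize}
\item For each occurrence on the page, compare its block in $\Lambda_\ell$ with its block in $\Lambda_{\ell-1}$ on its variable.
\item If $\ell=H$ and an occurrence on the page has the same variable as its predecessor in $\Lambda_H$, compare their blocks on that variable.
\end{itemize}
These tests cover all blocks. A satisfying assignment clearly gives a solution. Conversely, in a solution every occurrence keeps its value from $\Lambda_0$ to $\Lambda_H$, where all occurrences of a variable agree. The options chosen in $\Lambda_0$ therefore form a satisfying assignment.

We next bound the size of a test. A page is an interval of a sorted run of $\Lambda_\ell$, and this run merges at most $h$ runs of $\Lambda_{\ell-1}$. So the entries of the page form at most $h$ intervals of $\Lambda_{\ell-1}$, of total length at most $hb$. An interval of length $x$ meets at most $x/b+2$ blocks, so these intervals meet at most $3h$ blocks. Counting the page's own blocks and one preceding block gives $|t|\le4h+1<k_a$. The length of the test is $O(hb)=O(\Phi/m)$.

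There are $PH$ tests. This is at most $T$ provided that
\[
P\le P_0:=\max\Bigl\{1,\Bigl\lfloor\frac{T}{2+\log_hm}\Bigr\rfloor\Bigr\}.
\]
Indeed, $P=1$ gives $H=1$, and $P\le m$ gives $H\le2+\log_hm$. We have $P_0=\Omega(m/\theta)$. So the proviso holds for all $s\le hbP_0/3$, and $hbP_0/3=\Omega(mk_ab/\theta)$. Finally, the total number of options is at most $T(4h+1)2^b\le mk_a2^b\le k_d$. We add anchors and apply Lemma~\ref{lem:gadget}(B).

\medskip\noindent\emph{Case 4: $k_d>mk_a$ and $k_a<16$.}
If $m\le90$, then $\Phi=O(\log k_d)$. We decide the formula by exhaustive search and output a trivial array. Otherwise we follow Case 3, with Case 2 in place of Case 1, with $h=2$, and with $T=\lfloor(m-1)/90\rfloor=\Omega(m)$. Every page test then has at most nine blocks. Replace it by at most $\binom92=36$ tests, one for each pair of its blocks, holding the comparisons between that pair. Comparisons of a block with itself can be dropped. Make every single block an anchor. This gives at most $45T$ tests, and hence at most $m-1$ rivals. There are at most $9T2^b\le k_d$ options. Lemma~\ref{lem:gadget}(B) applies because $k_a\ge2$.
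\end{proof}

Since the theorem holds for each triple, it gives lower bounds for any prescribed relation between the parameters.

\begin{corollary}\label{cor:eth}
Let $\tau_1,\tau_2,\dots$ be triples $(m,k_a,k_d)$ such that $\tau_s$ is computable in time $2^{o(s)}$ and satisfies $\Phi/\gamma=\Theta(s)$ and $mk_ak_d=2^{o(s)}$. Under ETH, \OD cannot be solved in time $O^*(2^{o(\Phi/\gamma)})$, even on instances whose parameters belong to this sequence. In particular, if $k_d=O(mk_a)$ or $m\le k_a^{O(1)}$ along the sequence, then it cannot be solved in time $O^*(B^{o(1)})$.
\end{corollary}

\begin{proof}
Given a formula with $s$ clauses, apply Theorem~\ref{thm:main} with $\tau_{Cs}$ for a large constant $C$. The construction takes time $2^{o(s)}$, and so would the assumed algorithm.
\end{proof}

The condition $mk_ak_d=2^{o(s)}$ says only that the lower bound is superpolynomial in the parameters. If $k_d\le m$, then $\Phi/m=O(\log k_a)$. The hard instances then have polynomially many voters, and the corollary also holds for unary vote counts.

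\section{SETH-Hardness Results}

Corollary~\ref{cor:eth} leaves the constant in the exponent undetermined. With enough candidates, the reduction of P\u{a}tra\c{s}cu and Williams~\cite{PW} determines it. We only have to keep track of $k_a$ and $m$.

\begin{theorem}\label{thm:seth}
Assume SETH. For every $\varepsilon\in(0,1)$ there is a $C$ such that, for every fixed $k_a\ge C$, \OD cannot be solved in time $O^*(k_a^{(1-\varepsilon)k_d})$. This holds even if $k_d<m\le Ck_d\log k_a$.
\end{theorem}

\begin{proof}
Take $r$ and $\Delta$ from SETH for $\varepsilon/2$, and put $b=\lfloor\log(k_a/r)\rfloor$. For large $k_a$ we have $(1-\varepsilon)\log k_a\le(1-\varepsilon/2)b$. Split the $N$ variables of a given formula into $k_d=\lceil N/b\rceil$ parts of size at most $b$. Create one group for every assignment to every part. For each part, add a hitting rival for the set of its assignments. For each clause, add a hitting rival for the set of assignments that make one of its literals true. All these sets have size at most $r2^b\le k_a$.

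A defense of size at most $k_d$ takes exactly one assignment from each part. So such a defense exists if and only if the formula is satisfiable. Lemma~\ref{lem:array}(ii) gives an election with
\[
k_d<m\le1+k_d+\Delta N\le(\Delta+2)k_d\log k_a.
\]
The assumed algorithm would decide it in time $O^*(2^{(1-\varepsilon/2)N})$.
\end{proof}

For $m>k_d$ we have $k_a^{k_d}\le B\le(e(k_a+1))^{k_d}$. So the theorem also excludes time $O^*(B^{1-\varepsilon})$ on instances with $m=O_\varepsilon(\Phi)$.

\section{The FPT Algorithms}

We turn to the upper bounds. By Lemma~\ref{lem:array}(i), we may work with a lead array. Since $B$ is nondecreasing in each parameter, we denote the defense budget of the array by $k_d$ again. We cap both budgets at the number of groups, and then add groups of weight zero so that $n\ge k_a+k_d$.

Each rival $j$ orders the groups by nonincreasing weight, with ties broken once and for all. For $|D|\le k_d$, let $A_j(D)$ be the first $k_a$ groups outside $D$ in this order. Then $D$ is a defense exactly when $w_j(A_j(D))\le c_j$ for all $j$.

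Our first algorithm is the branching of Dey et al.\ with a standard refinement from \textsc{Hitting Set} algorithms (see, e.g.,~\cite{NR}): a group tried in one branch is excluded from the later branches. We show that each rival can cause only $k_a$ exclusions along an entire path of the search tree.

\begin{theorem}\label{thm:branch}
\OD can be solved in time $O^*(\min\{B,k_a^{k_d}\})$ and polynomial space.
\end{theorem}

\begin{proof}
A node of the search tree holds a set $D$ of defended groups and a disjoint set $F$ of excluded groups. Both are empty at the root. If $D$ is a defense, we accept. Otherwise, if $|D|=k_d$, we abandon the node. In the remaining case, pick $j$ with $w_j(A_j(D))>c_j$, and write $A_j(D)\setminus F=\{i_1,\dots,i_r\}$. For $t\in[r]$, the $t$th child is
\[
\bigl(D\cup\{i_t\},\ F\cup\{i_1,\dots,i_{t-1}\}\bigr).
\]
A defense that contains $D$ and avoids $F$ must contain some $i_t$. It is consistent with the child for the least such $t$. This proves correctness.

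Charge the groups $i_1,\dots,i_{t-1}$ to the rival $j$. If $i\in A_j(D)$, $D\subseteq D'$, and $i\notin D'$, then $i\in A_j(D')$, because defending other groups only moves $i$ forward. Hence, at any node $(D',F')$, all groups charged to $j$ on the way from the root lie in $A_j(D')$. There are thus at most $k_a$ of them. A path from the root uses at most $\mu$ distinct rivals. Its child numbers $t_1,\dots,t_\ell$ therefore satisfy
\[
(t_1-1)+\dots+(t_\ell-1)\le\mu k_a.
\]
So there are at most $\binom{\ell+\mu k_a}{\ell}\le B$ nodes at each depth $\ell\le k_d$. There are also at most $k_a^\ell$ such nodes, since $r\le k_a$.
\end{proof}

With few rivals, we can afford to guess where each strongest attack ends. The remaining conditions are then linear.

\begin{lemma}\label{lem:prefix}
An array is a \textsc{Yes} instance if and only if there are prefixes $P_j$ of the rivals' orders, with $k_a\le|P_j|\le k_a+k_d$, and a set $D\subseteq\bigcup_jP_j$ of size at most $k_d$ such that
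\begin{equation}\label{eq:prefix}
|P_j\setminus D|=k_a\quad\text{and}\quad w_j(P_j\setminus D)\le c_j\qquad\text{for every rival }j.
\end{equation}
\end{lemma}

\begin{proof}
The first condition gives $P_j\setminus D=A_j(D)$, so the conditions are sufficient. Conversely, given a defense $D$, let $P_j$ end at the last group of $A_j(D)$. Then remove from $D$ the groups outside $\bigcup_jP_j$.
\end{proof}

We combine this with meet-in-the-middle~\cite{HS} and multidimensional divide-and-conquer~\cite{Bentley}.

\begin{theorem}\label{thm:mitm}
For every $\varepsilon>0$ there is a $\delta>0$ such that \OD can be solved in time $O^*(B^{1/2+\varepsilon})$ on instances with $m\log(k_d+1)\le\delta\Phi$.
\end{theorem}

\begin{proof}
We check the empty defense directly, and then search for a nonempty $D$ as in Lemma~\ref{lem:prefix}. Guess the prefixes, the size $t=|D|$, and at most $\mu$ rivals whose prefixes cover $D$. There are at most $k_d(2k_d+2)^m$ guesses. Let $X$ be the union of these covering prefixes, and let $N=|X|$. For a correct guess, \eqref{eq:prefix} gives $N\le t+\mu k_a$, and we discard all other guesses. Hence $N\le B$ and $Q:=\binom Nt\le B$.

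Order $X$ arbitrarily, and let $t_a$ be the number of elements of $D$ among its first $a$ elements. As $a$ goes from $0$ to $N$, the number $\binom a{t_a}$ goes from $1$ to $Q$. It grows by a factor of at most $N$ at each step. At the first $a$ with $\binom a{t_a}\ge\sqrt{Q/N}$, we have
\[
\binom a{t_a}\le\sqrt{NQ}\qquad\text{and}\qquad\binom{N-a}{t-t_a}\le Q\Big/\binom a{t_a}\le\sqrt{NQ}.
\]
Guess $a$ and $t_a$ subject to these two bounds, and list all possibilities for each of the two parts of $D$. The conditions~\eqref{eq:prefix} are at most $3m$ inequalities, each additive over the two parts. We are thus given at most $2\sqrt{NB}$ red and blue points in dimension $d\le3m$. We must decide whether some red point is at least some blue point in every coordinate.

For at most $2^\ell$ points, this takes time $O^*\bigl(2^\ell\binom{\ell+d}{d}\bigr)$. Sort by the last coordinate, with blue first on ties, and recurse on both halves. Then recurse, without that coordinate, on the blue points of the lower half and the red points of the upper half. After division by $2^\ell$, the running time obeys Pascal's recurrence up to a polynomial additive term, which gives the bound.

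Here $\ell\le\lceil\Phi\rceil+1$, so the total time is
\[
O^*\Bigl(\sqrt B\,(2k_d+2)^m\binom{\lceil\Phi\rceil+1+3m}{3m}\Bigr).
\]
By hypothesis, the last two factors together are at most $2^{O(\delta\log(1/\delta))\Phi}$. This is at most $B^\varepsilon$ for small $\delta$.
\end{proof}

The constant $1/2$ is optimal under the conjecture that $k$-\textsc{Sum} on $n$ numbers requires time $n^{\lceil k/2\rceil-o(1)}$ (see~\cite{ALW}). Indeed, the three-candidate reduction of Dey et al.\ has $k_d=k$ and $k_a=O(n)$, so $B=O(n^k)$ for fixed $k$. Time $O^*(B^{1/2-\varepsilon})$ would refute the conjecture for large $k$.

Lemma~\ref{lem:prefix} also explains the number of voters in Theorem~\ref{thm:main}. For plurality with $v$ voters, we can guess the prefixes and then track $|D|$, $|P_j\cap D|$, and $w_j(P_j\cap D)$ by dynamic programming, in time $v^{O(m)}$. A lower bound of $2^{\Omega(\Phi)}$ therefore needs $2^{\Omega(\Phi/m)}$ voters.

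We end this section by justifying our assumption on the Condorcet rule. Unless $\mathrm P=\mathrm{NP}$, the $O^*(k_a^{k_d})$ bound of~\cite{Dey} needs it as well. The argument is similar to the one for constructive weighted control in~\cite{FHH}.

\begin{observation}\label{obs:cycle}
On elections without a Condorcet winner, \OD for the Condorcet rule is coNP-hard, even for $m=3$ and $k_d=0$.
\end{observation}

\begin{proof}
Take a \textsc{Subset Sum} instance with positive integers $x_1,\dots,x_n$ and target $0<M<\sum_ix_i$. Let $Z$ consist of the three cyclic shifts of $a\succ b\succ c$. Group $i$ has $2x_i$ copies of $Z$. A last group has $2(\sum_ix_i-M)$ copies of the reverse of $Z$ and one vote $a\succ b\succ c$. Put $k_a=n-1$. An attack that deletes the last group leaves a majority cycle. Deleting $S\subseteq[n]$ makes the leads of $a$ over $b$, $b$ over $c$, and $c$ over $a$ equal to $2y+1$, $2y+1$, and $2y-1$, where $y=M-\sum_{i\in S}x_i$. A Condorcet winner appears exactly when $y=0$.
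\end{proof}

\section{The Remaining Gap}

The loss $\gamma$ is largest when $m$ and $k_a$ are fixed and $k_d$ grows. Let $\xi(m,k_a)$ be the infimum of all $a\ge1$ such that \OD with these values of $m$ and $k_a$ can be solved in time $O(|I|^a)$.

\begin{corollary}\label{cor:degree}
We have $\xi(m,k_a)\le(m-1)k_a+O(1)$. Under ETH, $\xi(m,k_a)=\Omega(mk_a/\theta)$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:branch}, since $B\le(k_d+1)^{(m-1)k_a}$. For the lower bound, fix $m$ and $k_a$, and let $s$ grow. Since $\gamma\le\theta$, Theorem~\ref{thm:main} encodes $s$ clauses with $k_d=2^{O(s\theta/(mk_a))}$, in time $k_d^{O(1)}$. The constants in these exponents do not depend on $m$ or $k_a$. So 3-SAT can be solved in time $2^{O(s\theta\xi(m,k_a)/(mk_a))}$.
\end{proof}

We compare $\xi$ with the corresponding exponent of the following problem.

\begin{definition}[\textsc{Binary CSP}]
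We are given variables over a domain of size $q$ and $K$ constraints. Each constraint lists the allowed pairs of values for two variables, and every variable occurs in a constraint. The question is whether all constraints can be satisfied. Let $\chi(K)$ be the infimum of all $a\ge1$ such that instances with at most $K$ constraints can be solved in time $O(q^a)$.
\end{definition}

Exhaustive search gives $\chi(K)=O(K)$. Marx~\cite{Marx} showed that ETH excludes time $f(K)\,q^{o(K/\log K)}$ for every function $f$. We know of no proof from ETH that removes the logarithm. Removing $\theta$ from Corollary~\ref{cor:degree} amounts to the same task. In the next statement, the hidden constants are independent of $m$, $k_a$, and $K$.

\begin{theorem}\label{thm:equiv}
We have $\xi(m,k_a)=\Omega(mk_a)$ over all $m\ge3$ and $k_a\ge2$ if and only if $\chi(K)=\Omega(K)$.
\end{theorem}

\begin{proof}
We prove two inequalities:
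\begin{align}
\chi(\lfloor mk_a/48\rfloor)&\le3\,\xi(m,k_a)\qquad\text{if }mk_a\ge48,\label{eq:one}\\
\xi(m,k_a)&\le m+k_a\,\chi(2mk_a)+O(k_a).\label{eq:two}
\end{align}

For~\eqref{eq:one}, take a CSP with $K\le mk_a/48$ constraints, and encode each of its variables by $\lceil\log q\rceil$ bits. We may assume that every constraint allows some pair. Each constraint becomes a block whose options are its allowed pairs, repeated if there is only one. Arrange the constraints on each CSP variable in a cycle, and compare consecutive blocks on all bits of that variable. The comparisons involve at most $2K$ pairs of blocks, and they can be passed exactly when the CSP is satisfiable.

If $k_a\ge3$, put up to $\lfloor(k_a-1)/2\rfloor\ge k_a/4$ pairs into each test. Then $\lfloor(m+1)/4\rfloor\ge m/6$ tests suffice, and we add anchors as before. If $k_a=2$, use one test per pair and one anchor per block, which needs at most $6K\le m-1$ rivals. In both cases, Lemmas~\ref{lem:gadget}(B) and~\ref{lem:array}(ii) apply. For fixed $m$ and $k_a$, the election has $O(q^2)$ groups with $O(\log q)$ bits each, and it can be written down in time $O(q^3)$.

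For~\eqref{eq:two}, guess the prefixes in Lemma~\ref{lem:prefix}. There are $O(n^m)$ choices. Let $X=\bigcup_jP_j$. We seek the set $A=X\setminus D$, which must satisfy
\[
|X|-|A|\le k_d,\qquad|A\cap P_j|=k_a,\qquad w_j(A\cap P_j)\le c_j\quad\text{for all }j.
\]
In particular, $|A|\le mk_a$. Call $\{j:i\in P_j\}$ the \emph{type} of a group $i\in X$. Guess how many groups of each type lie in $A$. The number of guesses depends only on $m$ and $k_a$, and each guess decides the first two conditions.

Create one CSP variable for each member of $A$, ranging over the groups of its type. A chain of strict inequalities keeps the variables of each type distinct. For each rival $j$, create one more variable, ranging over the $k_a$-tuples of groups with $w_j$-weight at most $c_j$. Its coordinates must equal the $k_a$ variables whose types contain $j$, which takes $k_a$ binary constraints. The resulting CSP has at most $2mk_a$ constraints and domain size $O(n^{k_a})$. Its solutions describe exactly the desired sets $A$ that agree with the guess. This proves~\eqref{eq:two}.

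If $\chi(K)=\Omega(K)$, then~\eqref{eq:one} and $\xi\ge1$ give $\xi(m,k_a)=\Omega(mk_a)$. Otherwise, for every $k_a$ there is a $K\ge6k_a^2$ with $\chi(K)\le K/k_a^2$. Put $m=\lfloor K/(2k_a)\rfloor\ge3k_a$. Since $\chi$ is nondecreasing, \eqref{eq:two} gives $\xi(m,k_a)\le m+K/k_a+O(k_a)=O(m)$. So the ratio $\xi(m,k_a)/(mk_a)$ is $O(1/k_a)$, which can be arbitrarily small.
\end{proof}

\textsc{Binary CSP} contains \textsc{Clique}, so it is W[1]-hard for the parameter $K$. The reduction for~\eqref{eq:one} runs in polynomial time. Taking $(m,k_a)=(3,16K)$ or $(24K,2)$ in it gives the following.

\begin{corollary}
\OD is \textup{W[1]}-hard for the parameter $k_a$ even if $m=3$, and for the parameter $m$ even if $k_a=2$.
\end{corollary}

\section{Conclusion}

The $O^*(k_a^{k_d})$ bound for \OD improves to $O^*(\min\{B,k_a^{k_d}\})$. Under ETH, the exponent $\log B$ is optimal up to a constant when $k_d=O(mk_a)$ or $m\le k_a^{O(1)}$, and up to $O(\log m)$ in general. For fixed $m$ and $k_a$, closing the gap is equivalent to proving a linear lower bound on the exponent of \textsc{Binary CSP}. We also leave open the best constant in the exponent when the number of candidates lies between the ranges of Theorems~\ref{thm:mitm} and~\ref{thm:seth}, that is, between about $\Phi/\log(k_d+1)$ and about $\Phi$.

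\end{document}
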